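# Addition of Stopping Times and the Asymptotic Form of the Optimal Policy for a Symmetrical Pest-Control Problem in Several Habitats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pests arrive in groups at a finite number of habitats, migrate between them, and are controlled through total catastrophes. We assume that inflow and outflow rates balance at every habitat, that the damage rate is linear and does not increase on average when a pest moves, and that the group sizes have finite variances or power tails of index $\alpha\in(1,2)$. It is proved that, as the cost of a catastrophe tends to infinity, the average-cost optimal policy is asymptotically a control-limit policy in a norm of the population vector. The proof rests on a Brunn–Minkowski inequality for stopping times. The inequality holds for every strictly stable process of index $1<\alpha\le2$ and for Lipschitz rewards that may depend on the whole path, but not on its parametrization.

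## 1. Introduction

A central aim in the study of a Markov decision process is to find the form of the optimal policy (see Puterman [1]). For a pest population controlled through total catastrophes, the usual answer is a control-limit policy, which acts when the population reaches a critical size. This was proved by Kyriakidis and Abakuks [2] for an immigration-birth process, by Economou [3] for a compound immigration process, and by Kyriakidis [4] for an immigration-emigration process. For equal immigration and emigration rates, Kyriakidis [5] solved the optimality equation explicitly and verified optimality by the method of Bather [6].

These models have a single habitat. Pests that leave one field, however, often enter another, and the state is then a vector. Monotonicity, which determines the form of the policy in one dimension, now says only that the set of states in which one waits is a lower set. The natural counterpart of a control limit is a *convex* waiting set. The usual induction on the horizon does not yield this property, because the minimum over two actions destroys the convexity of the value function.

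The closest earlier results concern processes without reflection. For Brownian motion with quadratic costs, the waiting set is a ball in the pricing model of Alvarez and Lippi [7] and an ellipsoid in the sampling model of Thelander Andrén et al. [8]. Kitano [9] obtains ellipsoids for fractional obstacle problems with quadratic forcing, announces a power-concavity theorem for the second-order problem with concave forcing, and asks about convexity in the nonlocal case. For a fixed convex domain, concavity properties of exit times and of solutions of Poisson's equation were proved by Borell [10] and Kennington [11], and by Kulczycki [12] for the planar Cauchy process.

In the present paper we allow any finite number of habitats, migration between them, and immigration in groups. Under the assumptions stated in the abstract, we prove that the optimal policy compares an index of the state with a critical number, and that *this index is asymptotic to a norm* (Theorem 5.5). The norm need not be a weighted total of the populations.

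The main step is a general inequality (Theorem 4.4). Given bounded stopping times $\tau_0,\tau_1$ of a strictly stable process, $1<\alpha\le2$, we construct a third one. Up to arbitrarily small errors, its mean is $[\lambda_0(E\tau_0)^{1/\alpha}+\lambda_1(E\tau_1)^{1/\alpha}]^\alpha$, and its path, observed at a typical time before stopping, is the corresponding weighted average of the other two paths. No differential equation is used, so oblique reflection and jumps are handled together. We know of no earlier inequality of this kind for path-dependent rewards.

Three ingredients are borrowed. The index is of the type introduced by Gittins [13], whose link with restarting is due to Katehakis and Veinott [14]. The expected remaining time is a known state variable in constrained optimal stopping (see Ankirchner et al. [15]). The quantile argument in Lemma 4.2 is adapted from the classical proof of the one-dimensional Borell–Brascamp–Lieb inequality [16, 17].

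Section 2 describes the model, and Section 3 solves its optimality equation. Section 4, which can be read independently, proves the inequality, and Section 5 derives the form of the optimal policy. Section 6 contains two examples, Section 7 treats the limiting model with unbalanced rates, and Section 8 concludes.

## 2. The Model

There are $d$ habitats, and the state is $i\in\mathbb Z_+^d$. Groups of pests arrive at habitat $j$ at rate $\nu_j\ge0$, with independent sizes distributed as $B_j$. While habitat $j$ is occupied, one pest leaves it at rate $\mu_j>0$. This pest moves to habitat $l$ with probability $p_{jl}$, and leaves the system with the remaining probability. The matrix $P=(p_{jl})$ has spectral radius less than one.

Damage occurs at rate $c(i)=\sum_jc_ji_j$, where $c_j>0$. The controller chooses a rate $u\in[0,1]$ and pays $ku$ per unit time, where $k>0$. Catastrophes occur at rate $u$ and empty all the habitats. Policies may depend on the history. The average cost of a policy is the upper limit, as $t\to\infty$, of its expected cost in $[0,t]$ divided by $t$.

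We make three assumptions.

**(A1)** The process is symmetrical: $\nu_jEB_j+\sum_l\mu_lp_{lj}=\mu_j$ for every $j$.

**(A2)** For every $j$, $c_j\ge\sum_lp_{jl}c_l$. This always holds if the damage rate is the total number of pests.

**(A3)** Either all $B_j$ have finite variances, in which case we put $\alpha=2$, or there is $\alpha\in(1,2)$ such that $x^\alpha\Pr(B_j>x)$ has a finite limit for every $j$, positive for some $j$ with $\nu_j>0$.

The model of [5] is the case $d=1$, $B_1=1$, $P=0$, $c_1=1$.

Let $Q(t)$ be the uncontrolled process. Two copies of $Q$ driven by the same arrivals, departure clocks and destinations remain ordered coordinatewise if they start so. In the same way, $Q$ dominates every controlled process.

Put $S=[0,\infty)^d$ and $R=I-P^{\mathsf T}$, so that $R^{-1}\ge0$. We use the following properties of the reflection map (Harrison and Reiman [18]; Whitt [19, Section 14.2]). For every càdlàg path $\gamma$ with $\gamma(0)\in S$, there is a *least* nonnegative nondecreasing path $Y$ such that
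$$\Phi(\gamma):=\gamma+RY\ge0 .$$
It is the only such path for which $Y(0)=0$ and $Y_j$ increases only when $\Phi(\gamma)_j=0$. Both $Y$ and $\Phi(\gamma)$ are Lipschitz functions of $\gamma$ in the uniform norm, and they commute with increasing homeomorphisms of time.

Assumption (A2) says that, for $x,y\in S$,
$$c(x)\le c(y)\quad\text{whenever }R^{-1}(y-x)\ge0. \tag{2.1}$$
If $x\le y$, then $\Phi(y+\gamma)$ has the form $x+\gamma+RY'$ with $Y'$ nonnegative and nondecreasing. Minimality and (2.1) therefore give $c(\Phi(x+\gamma))\le c(\Phi(y+\gamma))$ at all times.

For real $n\ge1$, put $X^n(t)=Q(n^\alpha t)/n$. Throughout the paper, $\beta\in(1,\alpha)$ is fixed, $\beta'$ is its conjugate exponent, and stopping times denoted by $\tau$ have finite means. Part (i) of the following lemma is a standard heavy-traffic limit (compare [19, 20]).

**Lemma 2.1.** *There is a nonzero strictly $\alpha$-stable process $\xi$ such that the following hold, with $X^\infty=X=\Phi(x+\xi)$. The constants do not depend on $n\le\infty$, on $\tau$, or on the initial state.*

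*(i) If $X^n(0)\to x$, then $X^n\Rightarrow X$ in the Skorokhod topology. For each $H$, $E\sup_{t\le H}|X^n(t)-X^n(0)|^\beta$ is bounded.*

*(ii) If $\sigma_\rho$ is the first time at which $|X^n(t)-X^n(0)|\ge\rho$, then*
$$\Pr(\sigma_\rho\le\tau)\le C_\rho\,E(\tau\wedge\sigma_\rho). \tag{2.2}$$

*(iii) For each $g>0$ there are $C$ and $n_0$ such that, for $n_0\le n\le\infty$,*
$$E\int_0^\tau\bigl(g-c(X^n(t))\bigr)dt\le C-E\tau. \tag{2.3}$$

*Proof.* By (A1), $Q=Q(0)+M+RY$, where $M$ is a martingale and $Y_j(t)=\mu_j\int_0^t1\{Q_j(s)=0\}ds$. Thus $X^n=\Phi(X^n(0)+M^n)$, where $M^n(t)=M(n^\alpha t)/n$.

By (A3), the quantities $n^\alpha E[(B_j/n)^2;B_j\le n]$ and $n^\alpha E[(B_j/n)^\beta;B_j>n]$ are bounded. Hence $M^n$ is the sum of a martingale with bounded variance rate and a compensated compound Poisson process whose jump measure has bounded first and $\beta$th moments. A stable process has a decomposition of the same kind. Doob's inequality, Markov's inequality and the Lipschitz property of $\Phi$ give (ii) and the moment bound.

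If $\alpha<2$, the departures contribute variance $O(n^{\alpha-2})$, and the compensated arrivals converge to a stable process. If $\alpha=2$, the time for which a habitat is empty during $[0,n^2t]$ has mean $O(n)$, by the Lipschitz property of $Y$. The predictable covariations of $M^n$ then converge, and the martingale central limit theorem applies. Continuity of $\Phi$ gives (i).

For (iii), note that $E_0c(X(t))=t^{1/\alpha}E_0c(X(1))$. This is positive, since otherwise the nonzero centred vector $R^{-1}\xi(1)$ would be nonpositive. So there are $T$ and $N$ such that
$$E_0\int_0^T\bigl(c(X(t))\wedge N\bigr)dt>(g+1)T .$$
By (i) and monotonicity, the same holds for $X^n$, with $n$ large, from every initial state. Let $\tau'=T\lceil\tau/T\rceil$. Summing over blocks of length $T$, we obtain $E\int_0^{\tau'}(g-c\wedge N)dt\le-E\tau'$. The integral over $[\tau,\tau']$ is at least $-NT$, and (2.3) follows. $\square$

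## 3. Verification of Optimality

Take an independent Poisson process of rate one, and let $\mathcal T$ be the class of stopping times that take values among its epochs. Define
$$\omega(i,g)=\sup_{\tau\in\mathcal T}E_i\int_0^\tau\bigl(g-c(Q(t))\bigr)dt,\qquad \Gamma(i)=\inf_{\tau\in\mathcal T}\frac{E_i\int_0^\tau c(Q(t))dt}{E_i\tau}.$$
Then $\omega(i,g)>0$ if and only if $\Gamma(i)<g$. The index $\Gamma$ does not depend on $k$.

**Proposition 3.1.** *There is a unique $g_k>0$ with $\omega(0,g_k)=k$. The policy $P_k^*$, which takes $u=1$ if $\Gamma(i)\ge g_k$ and $u=0$ otherwise, is optimal among all policies, and its average cost is $g_k$.*

*Proof.* By (2.3) and rescaling, $\omega(\cdot,g)$ is bounded above. Stopping at the first epoch shows that $\omega(i,g)\ge-C(1+|i|)$. The function $\omega(0,\cdot)$ is convex, has slope at least one, and is nonpositive at zero. This gives $g_k$.

Write $\omega_i=\omega(i,g_k)$, and let $\mathcal A$ be the generator of $Q$. Conditioning on the first transition or Poisson epoch, we find that
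$$g_k-c(i)+\mathcal A\omega_i+\omega_i^+-\omega_i=0 .$$
Hence $h_i=k-\omega_i$ satisfies $h_0=0$ and the optimality equation
$$g_k=\min_{0\le u\le1}\{c(i)+ku+\mathcal Ah_i+u(h_0-h_i)\},$$
and $P_k^*$ attains the minimum. Since $\omega_i$ is nonincreasing in $i$, we have $0\le h_i\le C(1+|i|)$.

Let $Q^u$ be the process under any policy. By Dynkin's formula, the expected cost in $[0,t]$ is at least $g_kt+h_i-E_ih_{Q^u(t)}$, with equality under $P_k^*$. Finally, $E_i|Q^u(t)|\le E_i|Q(t)|=O(t^{1/\alpha})$ by Lemma 2.1(i). Dividing by $t$ completes the proof. $\square$

## 4. Addition of Stopping Times

In this section, $\xi$ is any strictly $\alpha$-stable process in $\mathbb R^d$, $1<\alpha\le2$. Stopping times may use independent randomization. Fix $\lambda_0,\lambda_1>0$ with sum one. Sums over $i$ run over $i=0,1$.

A *reward* is a real function $f$ of càdlàg paths $(a,\gamma):[0,t]\to\mathbb R\times\mathbb R^d$ starting at the origin, where $t>0$ is arbitrary. It must be Lipschitz in the uniform norm and unchanged by increasing homeomorphisms between time intervals. The component $a$ records elapsed time. Let $f(t)$ be the value of $f$ on the path $(s,\xi(s))_{s\le t}$, and put
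$$\bar f(\tau)=\frac1{E\tau}\,E\int_0^\tau f(t)\,dt .$$
We consider three rewards such that, for paths on a common interval,
$$f\Bigl(a,\sum\lambda_i\gamma_i\Bigr)\ge\sum\lambda_if_i(a_i,\gamma_i)\quad\text{whenever }\sum\lambda_ia_i-a\text{ is nondecreasing.} \tag{4.1}$$

For a process $Z$, write $Z^*=\sup_t|Z(t)|/(1+t)$. Scaling and summation over dyadic intervals show that $\xi^*\in L^\beta$. Moreover, $|f(t)|\le C(1+t)(1+\xi^*)$.

Until the last step of the proof of Theorem 4.4, we suppose that
$$\xi=\theta_1\eta_1+\dots+\theta_m\eta_m,\qquad\theta_j\in\mathbb R^d, \tag{4.2}$$
where the $\eta_j$ are independent copies of a real process $\eta$. If $\alpha=2$, $\eta$ is standard Brownian motion, and we put $L=\eta(1)$. If $\alpha<2$, $\eta$ is the centred stable process with Lévy measure $\alpha s^{-1-\alpha}ds$ on $(0,\infty)$. In that case we put $L=J-EJ$, where $J$ is the largest jump of $\eta$ in $[0,1]$. Let $\phi$ be the density of $L$.

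**Lemma 4.1.** *The variable $\eta(1)-L$ has mean zero and finite variance. The function*
$$\psi(z,v)=v\,\phi(z/v)^{-1/(1+\alpha)},\qquad z\in\mathbb R,\ v>0,$$
*with values in $(0,\infty]$, is convex.*

*Proof.* Since $\psi$ is the perspective of $\phi^{-1/(1+\alpha)}$, it is convex if that function is. Both claims are then clear for $\alpha=2$.

For $\alpha<2$, the density of $J$ is $\alpha s^{-1-\alpha}\exp(-s^{-\alpha})$. Its power $-1/(1+\alpha)$ is infinite for $s\le0$, and for $s>0$ it is a constant multiple of
$$s\exp\Bigl(\frac{s^{-\alpha}}{1+\alpha}\Bigr)=\sum_{l\ge0}\frac{s^{1-l\alpha}}{(1+\alpha)^l\,l!}.$$
Every term of this series is convex.

The compensated jumps of size at most one have finite variance. The other jumps are a Poisson number of independent Pareto variables. Their sum, with the largest removed, is at most the sum of their pairwise minima. Each minimum has tail $s^{-2\alpha}$, and $2\alpha>2$. $\square$

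We now describe a stopping rule by steps, each of which lasts for a fixed fraction of the expected remaining time. Fix $K>0$ and $\delta\in(0,1)$. A *scheme* consists of sequences $(T_n)_{n\ge0}$ and $(L_n)_{n\ge1}$, adapted to a filtration $(\mathcal G_n)$. We require that $T_0$ be a positive constant, that $L_{n+1}$ have density $\phi$ and be independent of $\mathcal G_n$, and that
$$0\le T_n\le K,\qquad E[T_{n+1}\mid\mathcal G_n]=(1-\delta)T_n .$$
Let $j(n)$ run cyclically through $1,\dots,m$, and put
$$A_n=\delta\sum_{l<n}T_l,\qquad Z_n=\sum_{l<n}(m\delta T_l)^{1/\alpha}L_{l+1}\theta_{j(l)} .$$
We have $E[A_\infty-A_n\mid\mathcal G_n]=T_n\le K$. Expanding the power and conditioning repeatedly gives
$$EA_\infty=T_0,\qquad EA_\infty^r\le r!\,K^r,\quad r=1,2,\dots \tag{4.3}$$

Let $f[n]$ be the value of $f$ on a step path that visits $(A_0,Z_0),\dots,(A_n,Z_n)$ in order, each for a positive time. The *value* of the scheme is
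$$V_f=\delta\sum_{n\ge0}E\bigl(T_nf[n]\bigr).$$
The series converges absolutely, since $\|f[n]\|_\beta=O(n)$ and $\|T_n\|_{\beta'}$ decays geometrically. Schemes can be added exactly.

**Lemma 4.2.** *Suppose that (4.1) holds. Given two schemes with initial terms $T_0^{(i)}$ and values $V^{(i)}$, there is a scheme, with the same $K$ and $\delta$, such that*
$$T_0^{1/\alpha}=\sum\lambda_i\bigl(T_0^{(i)}\bigr)^{1/\alpha},\qquad\frac{V_f}{T_0}\ge\sum\lambda_i\frac{V^{(i)}_{f_i}}{T_0^{(i)}}.$$

*Proof. Step 1: a change of measure.* We may use natural filtrations. For any scheme, put $v_n=T_n^{1/\alpha}$ and $z_{n+1}=v_nL_{n+1}$. The mean-one martingale $T_n/((1-\delta)^nT_0)$ defines a tilted law for these sequences. Under it, all $v_n$ are positive, and
$$\frac{V_f}{T_0}=\sum_{n\ge0}\delta(1-\delta)^n\,\tilde Ef[n]. \tag{4.4}$$
The weights in (4.4) are the same for all schemes.

Call a probability law $\pi$ for $(z,y)\in\mathbb R\times(0,K^{1/\alpha}]$ *$v$-admissible* if, for every Borel function $\chi\ge0$,
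$$(1-\delta)\int\chi(z)\,y^{-\alpha}\,d\pi\le\int\chi(z)\,\psi(z,v)^{-1-\alpha}\,dz. \tag{4.5}$$
Note that $v^\alpha\psi(z,v)^{-1-\alpha}$ is the density of $vL$. It follows that the tilted conditional law of $(z_{n+1},v_{n+1})$, given the past, is $v_n$-admissible.

Conversely, let $\pi$ be $v$-admissible. The $z$-marginal of the measure $(1-\delta)v^\alpha y^{-\alpha}\pi$ is dominated by the law of $vL$. Place the missing mass on $y=0$. This gives a probability law under which $z$ is distributed as $vL$ and $Ey^\alpha=(1-\delta)v^\alpha$, and whose tilt is $\pi$. Use these laws successively, keeping $T_n$ at zero once it vanishes. We see that every sequence with admissible conditional laws is the tilt of a scheme. Since (4.5) is preserved by mixtures for fixed $v$, admissibility may be checked in a larger filtration.

*Step 2: adding admissible laws.* Let $\pi_i$ be $v_i$-admissible, and put $v=\sum\lambda_iv_i$. By (4.5), the $z$-marginal of $\pi_i$ has a density $\rho_i$. Its quantile function $z_i(u)$ satisfies $z_i'(u)=1/\rho_i(z_i(u))$ for almost every $u\in(0,1)$.

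Take $u$ uniform, and draw $y_i$ from its conditional law given $z_i(u)$, independently for $i=0,1$. With $H_i(u)=E[y_i^{-\alpha}\mid u]^{-1/\alpha}$, condition (4.5) gives, almost everywhere,
$$(1-\delta)^{1/(1+\alpha)}\psi(z_i,v_i)\le H_i^{\alpha/(1+\alpha)}(z_i')^{1/(1+\alpha)}. \tag{4.6}$$
Put $z=\sum\lambda_iz_i$, $y=\sum\lambda_iy_i$ and $H=E[y^{-\alpha}\mid u]^{-1/\alpha}$. The reverse Minkowski inequality gives $H\ge\sum\lambda_iH_i$. The left side of (4.6) is convex by Lemma 4.1, and the right side is concave in $(H_i,z_i')$. Hence (4.6) also holds for $z,v,H$. Since $z(u)$ is nondecreasing,
$$(1-\delta)\int_0^1\chi(z)H^{-\alpha}du\le\int_0^1\chi(z)\psi(z,v)^{-1-\alpha}z'\,du\le\int\chi(z)\psi(z,v)^{-1-\alpha}dz .$$
Thus the law of $(z,y)$ is $v$-admissible.

*Step 3: adding schemes.* Couple the two tilted sequences by applying Step 2 at each $n$. By Step 1, their weighted average is the tilt of a scheme. In this coupling, $Z_n=\sum\lambda_iZ_n^{(i)}$. Also, $\sum\lambda_iA_n^{(i)}-A_n$ is nondecreasing, since $v\mapsto v^\alpha$ is convex. The result follows from (4.1) and (4.4). $\square$

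To compare schemes with stopping times, give each $\eta_j$ its own clock
$$A_n^j=m\delta\sum_{l<n,\ j(l)=j}T_l .$$
At step $n+1$, read the increments of $\eta_j$, $j=j(n)$, on $[A_n^j,A_{n+1}^j]$, and rescale them to a path $W_{n+1}$ on $[0,1]$. If $T_n=0$, let $W_{n+1}$ be an independent copy of $\eta$.

We say that a scheme is *carried by* $\xi$ if $L_n$ is the variable $L$ computed from $W_n$, and $\mathcal G_n$ is generated by $W_1,\dots,W_n$ and by auxiliary independent variables $U_1,\dots,U_n$. Whenever the $T_n$ are chosen recursively in this filtration, $W_{n+1}$ is a copy of $\eta$ on $[0,1]$, independent of $\mathcal G_n$. This is the strong Markov property of $\eta_j$ at $A_n^j$, in its filtration enlarged at time zero by the other processes and the auxiliary variables.

**Lemma 4.3.** *Fix $K$, and for each $\delta$ take a scheme carried by $\xi$. As $\delta\to0$,*
$$\sup_{j,n}|A_n^j-A_n|\to0\quad\text{in }L^2. \tag{4.7}$$
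*If $\sigma_\delta$ are random times, bounded in every $L^r$ with $r<\infty$, and $\sigma_\delta-A_\infty\to0$ in probability, then*
$$E\sigma_\delta-T_0\to0,\qquad E\int_0^{\sigma_\delta}f(t)dt-V_f\to0 .$$

*Proof.* Let $b_n=\sum_{l<n}(m1\{j(l)=j\}-1)$, so that $|b_n|\le m$. Put $D_{l+1}=T_{l+1}-(1-\delta)T_l$. Summation by parts gives
$$A_n^j-A_n=\delta\Bigl[b_nT_n+\delta\sum_{l<n}b_{l+1}T_l-\sum_{l<n}b_{l+1}D_{l+1}\Bigr].$$
The $D_l$ are martingale differences, and $\sum ED_l^2\le2\delta\sum ET_l^2\le2K^2$. Doob's inequality and (4.3) prove (4.7).

The difference $Z_n-\sum_j\theta_j\eta_j(A_n^j)$ vanishes if $\alpha=2$. If $\alpha<2$, Lemma 4.1 shows that it is a martingale with total variance at most
$$C\sum_lE(\delta T_l)^{2/\alpha}\le CK(\delta K)^{2/\alpha-1}\to0 .$$

Let $\gamma^\delta(s)=(A_n,Z_n)$ for $A_n\le s<A_{n+1}$. We have shown that there is a random variable $\Delta$, tending to zero in $L^2$, with the following property. On $[0,A_\infty)$, the path $\gamma^\delta$ is within $\Delta$ of
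$$\Bigl(\rho_0(s),\ \sum_j\theta_j\eta_j(\rho_j(s))\Bigr),$$
where the $\rho_j$ are nondecreasing step functions with $|\rho_j(s)-s|\le\Delta$ and $\rho_j(s)\le ms$. If $f^\delta(t)$ is the value of $f$ on $\gamma^\delta|_{[0,t]}$, then $V_f=E\int_0^{A_\infty}f^\delta(t)dt$.

Fix $t>0$. Almost surely, the $\eta_j$ have no common jumps and are continuous at $t$. We can therefore approximate them, and the function $s\mapsto s$, uniformly on $[0,t+1]$ by step functions whose finitely many jump times are distinct and different from $t$. When $\Delta$ is small, composition with the $\rho_j$ does not alter the sequence of joint values that these functions take on $[0,t]$. So it does not alter the value of $f$. By the Lipschitz property,
$$1\{t<A_\infty\}\,|f^\delta(t)-f(t)|\to0\quad\text{in probability.}$$

This variable is at most $C(1+t)(1+\Delta+\sum_j\eta_j^*)1\{t<A_\infty\}$. Its mean therefore tends to zero and is at most $C(1+t)\Pr(A_\infty>t)^{1/\beta'}$. By (4.3) and dominated convergence, $V_f-E\int_0^{A_\infty}f(t)dt\to0$. Hölder's inequality allows us to replace $A_\infty$ by $\sigma_\delta$, here and in $EA_\infty=T_0$. $\square$

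**Theorem 4.4.** *Let $\xi$ be strictly $\alpha$-stable in $\mathbb R^d$, $1<\alpha\le2$, and let the rewards $f,f_0,f_1$ satisfy (4.1). For bounded stopping times $\tau_0,\tau_1$ with positive means, and for every $\varepsilon>0$, there is a bounded, possibly randomized, stopping time $\tau$ such that*
$$\Bigl|(E\tau)^{1/\alpha}-\sum\lambda_i(E\tau_i)^{1/\alpha}\Bigr|<\varepsilon,\qquad\bar f(\tau)>\sum\lambda_i\bar f_i(\tau_i)-\varepsilon. \tag{4.8}$$
*Consequently, if $w(f)$ is the supremum of $E\int_0^\tau f(t)dt$ over bounded stopping times, and $w(f_0),w(f_1)>0$, then*
$$w(f)^{1/(1+\alpha)}\ge\sum\lambda_i\,w(f_i)^{1/(1+\alpha)}. \tag{4.9}$$

*Proof. Step 1: from a stopping time to a scheme.* Assume (4.2). Let $\sigma$ be $\tau_0$ or $\tau_1$, and choose $K$ with $\tau_0,\tau_1\le K-1$. Fix $e\in(0,1)$, put $\sigma'=\sigma+e$, and let $\delta K<e/2$.

Define a scheme carried by $\xi$ as follows, with $U_1$ the randomization used by $\sigma$. Put $T_0=E\sigma'$. Call step $n$ *good* if $|A_l^j-A_l|\le e/2$ for all $j$ and all $l\le n$. Put
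$$T_{n+1}=\begin{cases}E[\sigma'\mid\mathcal G_{n+1}]-A_{n+1},&\text{if step $n$ is good},\\(1-\delta)T_n,&\text{otherwise.}\end{cases}$$
In both cases, the conditional mean of $T_{n+1}$ is $(1-\delta)T_n$.

To see that $0<T_n\le K$, we show inductively that $A_{n+1}<\sigma'$ when step $n$ is good. The event $\{\sigma<\min_jA_n^j\}$, and the value of $\sigma$ on it, are determined by $\mathcal G_n$. On this event, $A_{n+1}=A_n+\delta(\sigma'-A_n)<\sigma'$. On its complement, $A_{n+1}\le\sigma+e/2+\delta K<\sigma'$.

By (4.7), all steps are good with probability tending to one, and then $A_\infty\le\sigma'$. Since $EA_\infty=E\sigma'$, (4.3) gives
$$E|A_\infty-\sigma'|=2E(A_\infty-\sigma')^+\to0 .$$
By Lemma 4.3, we obtain two schemes with $T_0^{(i)}=E\tau_i+e$ and $V^{(i)}_{f_i}/T_0^{(i)}\to\bar f_i(\tau_i+e)$.

*Step 2: from a scheme to a stopping time.* Add these schemes by Lemma 4.2. The sum has a version carried by $\xi$: read $L_{n+1}$ from $W_{n+1}$, and use $U_{n+1}$ to draw $T_{n+1}$ from its conditional law.

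Put $\tau=\max_jA_\infty^j$. Whether $\tau\le t$ can be decided from the auxiliary variables and the paths on $[0,t]$, so $\tau$ is a stopping time. We have $\tau\le mA_\infty$, and so $\tau-A_\infty\to0$ in every $L^r$, $r<\infty$, by (4.3) and (4.7). Lemma 4.3 now gives (4.8), if first $e$ and then $\delta$ is small enough. Truncation makes $\tau$ bounded. For small $\delta$, $\|\tau(1+\tau)\|_{\beta'}$ is bounded in terms of $K$ and $\beta$ alone.

*Step 3: general $\xi$.* If $\alpha=2$, (4.2) always holds, with linearly independent $\theta_j$. If $\alpha<2$, partition the unit sphere into finitely many cells of diameter at most $\varepsilon'$. Turn each jump of $\xi$ to a fixed direction in its cell, and compensate. The resulting process $\xi'$ has the form (4.2), with the $\eta_j$ adapted to $\xi$.

The jumps of $\xi-\xi'$ are at most $\varepsilon'$ times those of $\xi$ in length. The Burkholder–Davis–Gundy inequality and scaling give $\|(\xi-\xi')^*\|_\beta\le C\varepsilon'$. Replacing $\xi$ by $\xi'$ therefore changes the expected reward up to any time $\sigma$ by at most $C\varepsilon'\|\sigma(1+\sigma)\|_{\beta'}$.

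The vector $(\eta_j)$ is a Lévy process in the filtration of $\xi$. Hence each $\tau_i$ has the same joint law with $(\eta_j)$ as some randomized stopping time of $(\eta_j)$. Apply Steps 1 and 2 to $\xi'$. The moment bound in Step 2 does not depend on the partition, so (4.8) follows for small $\varepsilon'$.

Finally, suppose that $\bar f(\tau)>0$, and put $v=(E\tau)^{1/\alpha}$. Then
$$\Bigl(E\int_0^\tau f(t)dt\Bigr)^{1/(1+\alpha)}=v^{\alpha/(1+\alpha)}\,\bar f(\tau)^{1/(1+\alpha)} .$$
The right side is concave and increasing in $(v,\bar f(\tau))$, so (4.8) implies (4.9). $\square$

## 5. The Form of the Optimal Policy

For the process $X(t)=\Phi(x+b\,\cdot+\,\xi)(t)$, with a drift $b\in\mathbb R^d$, define
$$w(x,g)=\sup_\tau E_x\int_0^\tau\bigl(g-c(X(t))\bigr)dt,\qquad G(x)=\inf_{E\tau>0}\frac{E_x\int_0^\tau c(X(t))dt}{E\tau}.$$
Again, $w(x,g)>0$ if and only if $G(x)<g$. Neither quantity changes if we allow randomization or require $\tau$ to be bounded.

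**Proposition 5.1.** *Let $R^{-1}b\ge0$, and let $c\ge0$ be any convex Lipschitz function on $S$ that satisfies (2.1). Then $G$ is convex, and $w^{1/(1+\alpha)}$ is concave on $\{(x,g):G(x)<g\}$.*

*Proof.* Let $x=\sum\lambda_ix_i$ and $g=\sum\lambda_ig_i$. Define the reward
$$f(a,\gamma)=g-c\bigl(\Phi(x+ba+\gamma)(t)\bigr),$$
and define $f_i$ in the same way from $x_i$ and $g_i$. Suppose that $\gamma=\sum\lambda_i\gamma_i$ and that $a'=\sum\lambda_ia_i-a$ is nondecreasing. If $(X_i,Y_i)$ and $(X,Y)$ solve the corresponding reflection problems, then
$$0\le\sum\lambda_iX_i=x+ba+\gamma+R\Bigl(a'R^{-1}b+\sum\lambda_iY_i\Bigr).$$
The path in parentheses is nonnegative and nondecreasing, so it dominates $Y$. By (2.1) and convexity,
$$c(X)\le c\Bigl(\sum\lambda_iX_i\Bigr)\le\sum\lambda_ic(X_i).$$
This is (4.1), and the two claims follow from (4.8) and (4.9). $\square$

For the rest of this section, $b=0$ and $c$ is the linear damage rate of Section 2.

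**Lemma 5.2.** *The formula $\|x\|=G(|x_1|,\dots,|x_d|)$ defines a norm on $\mathbb R^d$. Moreover, $w(0,g)=g^{1+\alpha}w(0,1)$ for $g>0$, and $0<w(0,1)<\infty$.*

*Proof.* The function $G$ is convex and coordinatewise nondecreasing, and $0\le G\le c$. Scaling shows that $G$ is positively homogeneous, and gives the formula for $w(0,g)$. The number $w(0,1)$ is finite by (2.3), and positive because $G(0)=0$.

Suppose that $c\ge1+N$ within distance one of $x$. Splitting the integral at $\sigma_1$ and using (2.2) and (2.3), we find that
$$E_x\int_0^\tau(1-c(X(t)))dt\le(-N+CC_1)\,E(\tau\wedge\sigma_1).$$
Hence $G(x)\ge1$ for large $|x|$, and so $G(x)>0$ for every $x\ne0$ in $S$. These properties imply that $\|\cdot\|$ is a norm. $\square$

The quantities corresponding to $\omega$ and $\Gamma$ for the process $X^n$ are
$$\omega_n(x,g)=n^{-1-\alpha}\omega(nx,ng),\qquad\Gamma_n(x)=\Gamma(nx)/n .$$
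In the next two lemmas, $n\to\infty$, $nx_n\in\mathbb Z_+^d$ and $x_n\to x$.

**Lemma 5.3.** *For every $g>0$, $\omega_n(x_n,g)\to w(x,g)$.*

*Proof.* Let $w_n$ be the value for $X^n$ when all stopping times are allowed, so that $w_\infty=w$. Let $w_n^{H,\delta}$ be the value when they are restricted to $\{0,\delta,2\delta,\dots,H\}$.

By (2.3), a stopping time with nonnegative expected reward has mean at most $C$. Truncating it at $H$ loses at most $C\Pr(\tau>H)\le C^2/H$. Rounding it up to the grid then loses at most $\delta E\sup_{t\le H}c(X^n(t))$. Hence
$$0\le w_n-w_n^{H,\delta}\le C^2/H+C_H\delta,$$
uniformly for $n_0\le n\le\infty$ and bounded initial states.

The function $w_n^{H,\delta}$ is obtained from zero by $H/\delta$ applications of the map
$$F\mapsto\max\Bigl\{0,\ E_{\cdot}\Bigl[\int_0^\delta\bigl(g-c(X^n(t))\bigr)dt+F(X^n(\delta))\Bigr]\Bigr\}.$$
All the iterates lie in $[0,gH]$. By Lemma 2.1(i) and the extended continuous mapping theorem, convergence along every sequence $x_n\to x$ passes from each iterate to the next. Thus $w_n(x_n,g)\to w(x,g)$.

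Finally, $\omega_n\le w_n$. Conversely, postponing a stopping time $\tau\le H$ to the next Poisson epoch loses $O(n^{-\alpha})$, since the rescaled epochs occur at rate $n^\alpha$. $\square$

**Lemma 5.4.** *We have $\Gamma_n(x_n)\to G(x)$.*

*Proof.* If $g>G(x)$, then $\omega_n(x_n,g)>0$ for large $n$ by Lemma 5.3. Hence $\Gamma_n(x_n)<g$.

Now let $0<g<G(x)$. Since $G$ is continuous, there are $\rho,e>0$ such that $c\ge G\ge g+e$ within distance $3\rho$ of $x$. In this ball, $w(\cdot,g)=0$. By Lemma 5.3 and compactness, the maximum $\varepsilon_n$ of $\omega_n^+(\cdot,g)$ over the ball tends to zero.

Start $X^n$ at $x_n$. For large $n$, the state just before $\sigma_\rho$ lies in the ball. The transition at $\sigma_\rho$ is either the movement of one pest, which keeps the state in the ball, or an arrival, which cannot increase $\omega_n$. Thus $\omega_n(X^n(\sigma_\rho),g)\le\varepsilon_n$. By (2.2), every stopping time among the Poisson epochs satisfies
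$$E\int_0^\tau\bigl(g-c(X^n(t))\bigr)dt\le(-e+C_\rho\varepsilon_n)\,E(\tau\wedge\sigma_\rho).$$
For large $n$ this is nonpositive, so $\Gamma_n(x_n)\ge g$. $\square$

We can now state the main result for the pest-control problem.

**Theorem 5.5.** *Assume (A1)–(A3), and put $\kappa=w(0,1)^{-1/(1+\alpha)}$. Then*
$$\frac{\Gamma(i)}{\|i\|}\to1\quad(|i|\to\infty),\qquad\frac{g_k}{k^{1/(1+\alpha)}}\to\kappa\quad(k\to\infty).$$
*In particular, for every $\varepsilon>0$ and all sufficiently large $k$, the optimal policy $P_k^*$ takes*
$$u=0\ \text{ if }\ \|i\|\le(1-\varepsilon)\kappa k^{1/(1+\alpha)},\qquad u=1\ \text{ if }\ \|i\|\ge(1+\varepsilon)\kappa k^{1/(1+\alpha)} .$$

*Proof.* For the first limit, apply Lemma 5.4 with $n=|i|$, along subsequences on which $i/|i|$ converges.

For the second, take $n=k^{1/(1+\alpha)}$, so that $\omega_n(0,g_k/n)=1$. The increasing functions $\omega_n(0,\cdot)$ converge to $g\mapsto(g/\kappa)^{1+\alpha}$, and hence $g_k/n\to\kappa$. The last claim follows from the two limits and Proposition 3.1. $\square$

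*Remark 5.6.* The proof of Proposition 5.1 compares the three reflected paths at all times. It therefore also applies to some damage rates that depend on the past. One example is $\max_{s\le t}c(X(s))$, for which the damage is set by the worst infestation since the last catastrophe.

## 6. Examples

Consider first the model of [5], for which $\xi$ has variance rate $2\nu$. Take the function that equals $(2g-x)^2(g+x)/(6\nu)$ on $[0,2g]$ and zero beyond. It is continuously differentiable, with zero derivative at the origin. It satisfies $\nu w''\le x-g$, with equality where it is positive. By Itô's formula it is $w(x,g)$.

Thus $\|x\|=|x|/2$ and $g_k\sim(3\nu k/2)^{1/3}$, and the critical population size is asymptotic to $(12\nu k)^{1/3}$. Table 1 compares the approximate costs with the values reported in [5, Table 2].

**Table 1:** Minimum average costs for one habitat and $k=50$.

| $\nu$ | 1 | 5 | 10 | 20 | 50 |
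|---|---|---|---|---|---|
| $g_k$, from [5] | 3.80 | 6.92 | 8.92 | 11.48 | 16.04 |
| $(3\nu k/2)^{1/3}$ | 4.22 | 7.21 | 9.09 | 11.45 | 15.54 |

The second example shows that the norm in Theorem 5.5 cannot in general be replaced by a weighted total.

**Proposition 6.1.** *If $d\ge2$, $\alpha=2$ and $P=0$, then $G$ is not linear on $S$.*

*Proof.* Here $X$ is the coordinatewise absolute value of a Brownian motion with independent nondegenerate components. Let $\mathcal L$ be the generator of that Brownian motion, and extend $w=w(\cdot,1)$ and $c$ evenly in each coordinate. By (2.3), $w$ is Lipschitz. The dynamic programming principle gives $\mathcal Lw\le c-1$ in the sense of distributions, with equality on $\{w>0\}$. On this set $w$ is therefore $C^2$, and $\partial_jw=0$ where $x_j=0$.

Suppose that $G$ equals a linear function $\ell$ on $S$. In the open orthant, $w$ is smooth up to the flat boundary $\ell=1$ and vanishes there. Its normal derivative also vanishes, since otherwise $\mathcal Lw$ would contain a positive surface measure.

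The map $q\mapsto\mathcal L[(1-\ell)^2q]$ on affine functions is injective, by uniqueness in the Cauchy problem, and hence bijective. By the same uniqueness, $w=(1-\ell)^2q$ on $S\cap\{\ell<1\}$ for some affine $q$. The condition $\partial_jw=0$ becomes
$$(1-\ell)\,\partial_jq=2q\,\partial_j\ell\quad\text{on }x_j=0 .$$
Evaluation at the origin gives $q=q(0)(1+2\ell)$, where $q(0)=w(0)>0$. Substituting back gives $\ell=0$ on the face $x_j=0$. For $d\ge2$, this contradicts Lemma 5.2. $\square$

## 7. Control of the Asymmetric Process

In the limiting model, an imbalance between inflow and outflow is represented by the drift $b$. By Proposition 5.1, the waiting sets $\{G<g\}$ remain convex if $R^{-1}b\ge0$. Without migration, this means that immigration is at least as fast as emigration at every habitat. In the Brownian case, the condition is then also necessary.

**Proposition 7.1.** *Let $d\ge2$ and $P=0$, and let $\xi$ be a Brownian motion with independent nondegenerate components. The sets $\{G<g\}$ are convex for all $g$ and all linear damage rates with positive coefficients if and only if $b\ge0$.*

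*Proof.* Only necessity remains. Suppose that $b_1<0$, and put $r=2|b_1|/\sigma^2$, where $\sigma^2$ is the variance rate of $\xi_1$. We claim that the index of $X_1$ alone, with damage rate $x_1$, is
$$G_1(s)=\frac{\int_0^sze^{-rz}dz}{\int_0^se^{-rz}dz}.$$
This function increases from $0$ to the stationary mean $1/r$. For $g=G_1(s)$, consider the function
$$\frac2{\sigma^2}\int_{x\wedge s}^se^{ry}\int_0^y(g-z)e^{-rz}\,dz\,dy .$$
It is positive exactly on $[0,s)$, and its derivative vanishes at $0$ and at $s$. The generator of $X_1$ maps it to $x-g$ on $(0,s)$, and to $0\le x-g$ beyond $s$. By Itô's formula it is the stopping value, which proves the claim.

Take $c(x)=x_1+\varepsilon\sum_{j\ge2}x_j$, and use the coordinates $y=(x_1,\varepsilon x_2,\dots,\varepsilon x_d)$. As $\varepsilon\to0$, the process converges to one in which only the first coordinate moves. The index of that process is $G_0(y)=G_1(y_1)+\sum_{j\ge2}y_j$.

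The moment bound of Lemma 2.1 and (2.2) hold uniformly in $\varepsilon\le1$. For $g<1/r$, the proof of (2.3), applied to $X_1$, gives the uniform bound $C-eE\tau$ for some $e>0$. The paths are continuous, so the proofs of Lemmas 5.3 and 5.4 apply, without the Poisson epochs. For fixed $y$, fixed $g<1/r$ and small $\varepsilon$, they show that $G<g$ at $y$ if $G_0(y)<g$, and that $G\ge g$ at $y$ if $G_0(y)>g$.

Choose $s$ so large that $G_1(s/2)>G_1(s)/2$. At the points $(s,0,\dots,0)$ and $(0,G_1(s),0,\dots,0)$, we have $G_0=G_1(s)<1/r$. At their midpoint, $G_0=G_1(s/2)+G_1(s)/2>G_1(s)$. Thus $\{G<g\}$ is not convex when $g$ is slightly larger than $G_1(s)$ and $\varepsilon$ is small. $\square$

## 8. Discussion

With one habitat, the optimal policy compares the population size with a critical number. Under (A1)–(A3), this description remains asymptotically valid in any finite network, provided that size is measured by a suitable norm. The norm does not depend on the cost $k$ of a catastrophe. The critical number and the minimum average cost both grow as $k^{1/(1+\alpha)}$.

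The convexity comes from Lemma 4.2. When the steps are proportional to the expected remaining time, and the law is tilted by that time, the constraints that describe a stopping rule become convex.

Theorem 5.5 is asymptotic, and we do not claim that the waiting set of the Markov chain is exactly convex for fixed $k$. We have not determined the rate of convergence, and stable processes of index $\alpha\le1$ are not covered.

## References

[1] M. L. Puterman, *Markov Decision Processes*, Wiley, New York, NY, USA, 1994.

[2] E. G. Kyriakidis and A. Abakuks, "Optimal pest control through catastrophes," *Journal of Applied Probability*, vol. 26, pp. 873–879, 1989.

[3] A. Economou, "On the control of a compound immigration process through total catastrophes," *European Journal of Operational Research*, vol. 147, pp. 522–529, 2003.

[4] E. G. Kyriakidis, "Optimal control of a simple immigration-emigration process through total catastrophes," *European Journal of Operational Research*, vol. 155, pp. 198–208, 2004.

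[5] E. G. Kyriakidis, "Explicit solution of the average-cost optimality equation for a pest-control problem," *Advances in Decision Sciences*, vol. 2011, Article ID 617812, 2011.

[6] J. Bather, "Optimal stationary policies for denumerable Markov chains in continuous time," *Advances in Applied Probability*, vol. 8, pp. 144–158, 1976.

[7] F. Alvarez and F. Lippi, "Price setting with menu cost for multiproduct firms," *Econometrica*, vol. 82, pp. 89–135, 2014.

[8] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," in *Proceedings of the 56th IEEE Conference on Decision and Control*, 2017.

[9] S. Kitano, "Ellipsoidal positivity sets for fractional obstacle problems with quadratic forcing," arXiv:2609.00703, 2026.

[10] C. Borell, "Greenian potentials and concavity," *Mathematische Annalen*, vol. 272, pp. 155–160, 1985.

[11] A. U. Kennington, "Power concavity and boundary value problems," *Indiana University Mathematics Journal*, vol. 34, pp. 687–704, 1985.

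[12] T. Kulczycki, "On concavity of solutions of the Dirichlet problem for the equation $(-\Delta)^{1/2}\varphi=1$ in convex planar regions," *Journal of the European Mathematical Society*, vol. 19, pp. 1361–1420, 2017.

[13] J. C. Gittins, "Bandit processes and dynamic allocation indices," *Journal of the Royal Statistical Society B*, vol. 41, pp. 148–177, 1979.

[14] M. N. Katehakis and A. F. Veinott, "The multi-armed bandit problem: decomposition and computation," *Mathematics of Operations Research*, vol. 12, pp. 262–268, 1987.

[15] S. Ankirchner, M. Klein, and T. Kruse, "A verification theorem for optimal stopping problems with expectation constraints," *Applied Mathematics and Optimization*, vol. 79, pp. 145–177, 2019.

[16] C. Borell, "Convex set functions in $d$-space," *Periodica Mathematica Hungarica*, vol. 6, pp. 111–136, 1975.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, pp. 366–389, 1976.

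[18] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Annals of Probability*, vol. 9, pp. 302–308, 1981.

[19] W. Whitt, *Stochastic-Process Limits*, Springer, New York, NY, USA, 2002.

[20] M. I. Reiman, "Open queueing networks in heavy traffic," *Mathematics of Operations Research*, vol. 9, pp. 441–458, 1984.
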